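\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sX}{\mathcal X}
\newcommand{\sY}{\mathcal Y}
\newcommand{\sH}{\mathcal H}
\newcommand{\sR}{\mathcal R}
\newcommand{\sF}{\mathcal F}
\newcommand{\sE}{\mathcal E}
\newcommand{\sfL}{\mathsf L}
\newcommand{\rr}{\mathsf r}
\newcommand{\ldef}{L_{\rm def}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}

\title{Regression with Multi-Expert Deferral:\\ Sharp Bounds and Jointly Convex Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
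\maketitle

\begin{abstract}
In regression with deferral, a predictor is learned together with a rule that may hand each input to one of $n$ experts. Mao, Mohri and Zhong (2024) proved $\sH$-consistency bounds for a family of single-stage surrogate losses. Their bound for the logistic loss grows linearly with $n$, and their surrogates are in general not convex. We prove a more general bound under weaker assumptions. For a new logistic surrogate, it gives a constant that is independent of $n$ and is optimal for $n\ge3$. We then construct consistent surrogates that are \emph{jointly convex} in the predictor and the deferral function. For the $\sfL_p$ losses and any number of experts, we determine what jointly convex surrogates can achieve when they depend on the deferral scores only through their differences: the best bound is of order $\sqrt t$ if $p>1$, and there is no bound if $p=1$. Finally, a change of variable removes this obstruction. For every convex Lipschitz regression loss on a bounded interval, it gives a jointly convex surrogate with a linear bound and constant one.
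\end{abstract}

\section{Introduction}

A regression model need not answer every query itself. Some inputs are better sent to a specialist or to a larger model, at a price. In the \emph{single-stage} form of this problem, a predictor $h$ and a deferral function $r$ are trained together by minimizing a surrogate for the deferral loss.

\citet{MMZ24} built such a surrogate $L_\ell$ from any multi-class loss $\ell$ that dominates the zero-one loss. Their main theorem assumes that the regression loss is at most $\bar l$, that the cost of expert $j$ is at most $\bar c_j$, and that $\ell$ has a consistency bound $\Gamma(t)=\beta t^\alpha$ with $\alpha\in(0,1]$. It concludes that $L_\ell$ has the consistency bound
\begin{equation}\label{eq:old}
\overline\Gamma(t)=\max\Big\{t,\ \Big(n\big(\bar l+\textstyle\sum_{j=1}^n\bar c_j\big)\Big)^{1-\alpha}\beta t^\alpha\Big\}.
\end{equation}
For the logistic loss this is of order $n\sqrt t$. The bound is also useful only if the surrogate can be minimized, and $L_\ell$ is in general not convex, since it multiplies a function of $h$ by a function of $r$.

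Must the guarantee deteriorate as experts are added? Can $h$ and $r$ be learned by a single convex program, and at what rate? This paper answers both questions (Section~\ref{sec:single}). Write $\bar c=\max_j\bar c_j$.
\begin{itemize}
\item Theorem~\ref{thm:main} contains \eqref{eq:old} and covers more surrogates, any concave $\Gamma$, and unbounded losses. For the logistic loss it gives $2\sqrt{\ln2\,(\bar l+\bar c)\,t}$ (Corollary~\ref{cor:log}).
\item For exp-concave regression losses, including $\sfL_p$ with $p>1$, one of these surrogates is jointly convex and has a square-root bound independent of $n$ (Theorem~\ref{thm:exp}).
\item Among jointly convex surrogates that are invariant under a common shift of the scores, this rate is optimal and the condition $p>1$ is necessary (Theorem~\ref{thm:lower}).
\item After a change of variable, every convex $\ell$ yields a jointly convex surrogate, for every convex Lipschitz regression loss. The hinge loss then gives $\overline\Gamma(t)=t$ (Theorem~\ref{thm:persp} and Corollary~\ref{cor:linear}).
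\end{itemize}
Section~\ref{sec:two} treats the two-stage scenario and Section~\ref{sec:one} the case of one expert. The proofs are in the appendices.

\medskip\noindent\textbf{Previous related work.}
\citet{Cheng23} proposed a surrogate for regression with abstention, which \citet{MMZ24} extended to several experts. \citet{Li24} pointed out that this surrogate is not convex and that no convex one had been proposed. They recommend fitting the predictor alone and the rejector afterwards. In binary classification, convex predictor-rejector surrogates go back to \citet{CDM16}, while \citet{Ni19} found obstacles to their multi-class extension. We know of no earlier consistent, jointly convex predictor-rejector surrogate for regression, even with one expert.

Several ingredients of our first theorem are known in other settings. Weights of the form ``largest cost minus cost'' appear in \citet{MS20} and \citet{Char22}. When only the router is learned, logistic bounds governed by the largest weight are given by \citet{MMZ25} and \citet[Theorem~1]{Mon26a}, and the latter is independent of $n$. \citet{Mon26b} obtain a bound independent of $n$ for single-stage classification. Constants involving expected costs appear in \citet{Mon25}. In those results the weights do not depend on the hypothesis being learned. Here one of the costs is the regression loss of $h$.

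For finite prediction sets, polyhedral surrogates have linear bounds, whereas smoothness and curvature conditions force a square-root rate \citep{FW21,MMZ24b}. \citet{Cao25} and \citet{MZ26} construct smooth convex losses with linear bounds. Our lower bound assumes neither smoothness nor curvature, and it stems from the continuum of possible predictions. The use of subgradients to constrain convex surrogates follows \citet{RA16} and \citet{FFW21}. Our change of variable is the perspective transform of convex analysis \citep{Rock70}, a standard tool in disjunctive programming \citep{CS99}.

\section{Preliminaries}

\textbf{Regression with deferral.}
We use the setting of \citet{MMZ24}, with $n\ge1$ experts, inputs in $\sX$ and labels in $\sY\subseteq\R$. The regression loss is $\sfL\colon\sY\times\sY\to\R_+$, for example $\sfL_p(u,y)=|u-y|^p$. Expert $j$ has cost $c_j(x,y)>0$, and $\cmax(x,y)=\max_jc_j(x,y)$. The learner chooses $h\colon\sX\to\sY$ from a set $\sH$ and $r\colon\sX\times\{0,\dots,n\}\to\R$ from a set $\sR$. The selected action $\rr(x)$ is a maximizer of $r(x,\cdot)$, and the deferral loss is
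\[
\ldef(h,r,x,y)=\sfL(h(x),y)1_{\rr(x)=0}+\sum_{j=1}^nc_j(x,y)1_{\rr(x)=j}.
\]
The bounds $\sfL\le\bar l$ and $c_j\le\bar c_j\le\bar c$ are assumed only where these constants appear.

We call $\sR$ \emph{regular} if $\{\rr(x):r\in\sR\}=\{0,\dots,n\}$ for every $x$, and \emph{complete} if $\{r(x,\cdot):r\in\sR\}=\R^{n+1}$ for every $x$. Similarly, a set $\sF$ of real functions is complete if $\{f(x):f\in\sF\}=\R$ for every $x$. Affine models and neural networks with free output biases are complete. The sets of all measurable hypotheses are $\sH_{\rm all}$ and $\sR_{\rm all}$.

\medskip\noindent\textbf{Learning with surrogate losses.}
For a loss $L$, let $C_L(h,r,x)=\E_{y|x}[L(h,r,x,y)]$ and let $C_L^*(x)$ be its infimum over $\sH\times\sR$. The \emph{conditional regret} is $\Delta C_L=C_L-C_L^*$. Let $\sE_L(h,r)$ be the expected loss, $\sE_L^*(\sH,\sR)$ its infimum, and $\mathcal M_L(\sH,\sR)=\sE^*_L(\sH,\sR)-\E_x[C_L^*(x)]$ the minimizability gap. As usual, the infima $C^*_L$ are assumed measurable and the expectations finite. We abbreviate
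\[
\Delta_L(h,r)=\sE_L(h,r)-\sE_L^*(\sH,\sR)+\mathcal M_L(\sH,\sR)=\E_x[\Delta C_L(h,r,x)],
\]
and likewise for losses of $h$ or $r$ alone. An \emph{$(\sH,\sR)$-consistency bound} \citep{AMMZ22} is an inequality $\Delta_{\ldef}(h,r)\le\overline\Gamma(\Delta_L(h,r))$ valid for all $h\in\sH$, $r\in\sR$ and all distributions. For $(\sH_{\rm all},\sR_{\rm all})$ the gaps vanish and it compares excess errors. For smaller classes the gaps remain, and they depend on the surrogate.

A surrogate is \emph{jointly convex} if, for each $(x,y)$, it is a convex function of the vector $(h(x),r(x,\cdot))$. Training linearly parameterized models is then a convex problem. A surrogate is \emph{shift-invariant} if adding a constant to all the scores $r(x,\cdot)$ leaves it unchanged. Every softmax-based loss is shift-invariant.

\medskip\noindent\textbf{Multi-class losses.}
Throughout, $\ell$ is a real-valued loss with $\ell(r,x,j)\ge\ell_{0-1}(r,x,j)=1_{\rr(x)\ne j}$. For weights $q\in\R_+^{n+1}$, set
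\[
R_\ell(q,r,x)=\sum_{j=0}^nq_j\ell(r,x,j)-\inf_{r'\in\sR}\sum_{j=0}^nq_j\ell(r',x,j).
\]
Let $\Gamma\colon\R_+\to\R_+$ be concave and non-decreasing, and let $s\in\{1,\infty\}$. We say that $\ell$ admits a \emph{$(\Gamma,s)$-bound} if
\begin{equation}\label{eq:hyp}
\max_jq_j-q_{\rr(x)}\le\Gamma\big(R_\ell(q,r,x)\big)\quad\text{for all $x\in\sX$, $r\in\sR$ and $q\ge0$ with $\|q\|_s=1$.}
\end{equation}
\citet{MMZ24} assume that $\sR$ is regular and that $\Delta_{\ell_{0-1}}(r)\le\Gamma(\Delta_\ell(r))$ for all distributions. Applied to distributions concentrated on one input, their assumption is exactly a $(\Gamma,1)$-bound.

\section{Single-stage scenario}\label{sec:single}

\subsection{Surrogate losses and consistency bounds}

We start from a decomposition of the deferral loss with a free parameter. An \emph{offset} is a function $B(x,y)\ge\cmax(x,y)$ that does not depend on $h$ or $r$. We often omit the arguments of $B$, $c_j$ and $\sfL=\sfL(h(x),y)$.

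\begin{lemma}\label{lem:id}
For every offset $B$,
\[
\ldef=B\,1_{\rr(x)\ne0}+\sum_{j=1}^n(B+\sfL-c_j)1_{\rr(x)\ne j}-(n-1)\sfL-\Big[nB-\sum_{j=1}^nc_j\Big].
\]
\end{lemma}

The bracket is independent of $(h,r)$. Dropping it and replacing the indicators by $\ell$ gives the surrogate
\begin{equation}\label{eq:sur}
L_{\ell,B}(h,r,x,y)=w(r,x)\,\sfL(h(x),y)+B\,\ell(r,x,0)+\sum_{j=1}^n(B-c_j)\,\ell(r,x,j),
\end{equation}
where
\[
w(r,x)=\sum_{j=1}^n\ell(r,x,j)-(n-1)\ \ge\ 1_{\rr(x)=0}.
\]
The choice $B=\sum_jc_j$ is the loss $L_\ell$ of \citet{MMZ24}.

\begin{theorem}\label{thm:main}
Let $\sH$ be arbitrary, $\sR$ regular and $B$ an offset. Suppose that $\ell$ admits a $(\Gamma,s)$-bound. Then, for all $h\in\sH$, $r\in\sR$, every distribution and every $W\ge W_s$,
\[
\Delta_{\ldef}(h,r)\le W\,\Gamma\!\left(\frac{\Delta_{L_{\ell,B}}(h,r)}{W}\right),
\]
where $W_1=\E\big[n\sfL+(n+1)B-\sum_jc_j\big]$ and $W_\infty=\E[\sfL+B]$.
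\end{theorem}

See Appendix~\ref{app:main} for the proof. With $B=\sum_jc_j$, $s=1$ and $\Gamma(t)=\beta t^\alpha$, the theorem gives \eqref{eq:old} without the maximum and with expectations in place of upper bounds. With $B=\cmax$ and the same hypothesis on $\ell$, the sum $\sum_j\bar c_j$ is further replaced by $\bar c$. This gain does not come from scaling up the surrogate: $L_{\ell,\cmax}\le L_\ell$ pointwise, and both losses give $\sfL$ the same weight $w$.

The case $s=\infty$ removes the remaining factor $n$. Write $r_j=r(x,j)$ and $\bar r=\frac1{n+1}\sum_{j=0}^nr_j$. We use the logistic loss, the sum-exponential loss, and the hinge loss of \citet{LLW04}:
\[
\ell_{\log}(r,x,j)=\log_2\sum_{k}e^{r_k-r_j},\quad
\ell_{\exp}(r,x,j)=\sum_{k\ne j}e^{r_k-r_j},\quad
\ell_{\rm hinge}(r,x,j)=\sum_{k\ne j}(1+r_k-\bar r)_+ .
\]
All three are convex, are shift-invariant and dominate $\ell_{0-1}$. The next lemma records standard computations \citep[cf.][]{AMMZ22,MMZ25}.

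\begin{lemma}\label{lem:three}
If $\sR$ is complete, then $\ell_{\log}$, $\ell_{\exp}$ and $\ell_{\rm hinge}$ admit $(\Gamma,\infty)$-bounds with $\Gamma(t)=2\sqrt{t\ln2}$, $2\sqrt t$ and $t$, respectively.
\end{lemma}

\begin{corollary}\label{cor:log}
Let $\sH$ be arbitrary and $\sR$ complete. Then
\[
\Delta_{\ldef}(h,r)\le2\sqrt{K\ln2\;\Delta_{L_{\ell_{\log},B}}(h,r)}
\]
holds with $K=\bar l+\bar c$ for $B=\cmax$, and with $K=\bar l+n\bar c$ for $B=\sum_jc_j$. For $n\ge3$, any $K$ valid for all problems with the given $\bar l,\bar c$ is at least $\bar l+\bar c$ in the first case and at least $\bar l+(n-2)\bar c$ in the second.
\end{corollary}

Thus the right order for the logistic surrogate of \citet{MMZ24} is $\sqrt{nt}$ rather than $n\sqrt t$. A bound independent of $n$ requires a different surrogate.

\subsection{Jointly convex surrogates}

Adding a constant to the offset can make the surrogate convex. For $B=\cmax+M$, equation \eqref{eq:sur} reads
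\begin{equation}\label{eq:split}
L_{\ell,B}=w(r,x)(\sfL+M)+B\,\ell(r,x,0)+\sum_{j=1}^n(\cmax-c_j)\,\ell(r,x,j)+(n-1)M .
\end{equation}
When $\ell$ is convex, only the first term can fail to be convex. Recall that $\sfL$ is \emph{$\eta$-exp-concave} if $u\mapsto e^{-\eta\sfL(u,y)}$ is concave for every $y$.

\begin{theorem}\label{thm:exp}
Let $\sY$ be an interval, let $\sfL$ be $\eta$-exp-concave with $\eta>0$, and let $B=\cmax+2/\eta$. Then $L_{\ell_{\exp},B}$ is jointly convex and shift-invariant. For any $\sH$ and any complete $\sR$,
\[
\Delta_{\ldef}(h,r)\le2\sqrt{(\bar l+\bar c+2/\eta)\,\Delta_{L_{\ell_{\exp},B}}(h,r)} .
\]
This applies to $\sfL_p$ on $[-\rho,\rho]$ for every $p>1$, with $\bar l=(2\rho)^p$ and $\eta=(p-1)/(p\bar l)$.
\end{theorem}

The proof is in Appendix~\ref{app:exp}. For the squared loss, the bound is $2\sqrt{(5\bar l+\bar c)t}$.

In classification, passing to a hinge-type loss turns a square-root bound into a linear one and preserves convexity. The next theorem shows that nothing of the kind is possible for shift-invariant surrogates here. It is not restricted to losses of the form \eqref{eq:sur}.

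\begin{theorem}\label{thm:lower}
Let $\sY=[-1,1]$, $\sfL=\sfL_p$ with $p\ge1$, $n\ge1$ and $c\in(0,1)$. There are costs $c_1\equiv c$ and $c_2,\dots,c_n\colon\sY\to[c/2,3c/2]$ with the following property. Let $L$ be a non-negative, real-valued, jointly convex and shift-invariant surrogate that is continuous in $(h(x),r(x,\cdot))$. Suppose that $L$ admits an $(\sH_{\rm all},\sR_{\rm all})$-consistency bound with $\overline\Gamma$ non-decreasing and $\lim_{t\downarrow0}\overline\Gamma(t)=0$. Then
\[
p>1\qquad\text{and}\qquad\liminf_{t\downarrow0}\frac{\overline\Gamma(t)}{\sqrt t}>0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A fixed-point argument shows that ties between actions force ties between scores at some surrogate minimizer. As the optimal prediction moves along the set of ties, the subgradients in the scores must change at a definite rate. Joint convexity converts this change into quadratic growth in the scores when $p>1$. When $p=1$ the optimal prediction jumps, which leads to a contradiction.

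\subsection{Jointly convex surrogates with linear bounds}

The obstruction disappears if we learn the product $f=wh$ instead of $h$. Let $\sY=[-\rho,\rho]$, let $\clip$ be the projection onto $\sY$, and suppose that each $\sfL(\cdot,y)$ is convex and $\lambda$-Lipschitz on $\sY$. This covers $\sfL_p$ for all $p\ge1$, as well as the pinball and Huber losses. For $f\colon\sX\to\R$ and $B=\cmax+\lambda\rho$, define
\begin{align}
h_{f,r}(x)&=\clip\big(f(x)/w(r,x)\big),\notag\\
\widetilde L_\ell(f,r,x,y)&=L_{\ell,B}(h_{f,r},r,x,y)+\lambda\big(|f(x)|-\rho\,w(r,x)\big)_+,\label{eq:persp}
\end{align}
with $h_{f,r}(x)=0$ if $w(r,x)=0$. The denominator is at least $1$ whenever the prediction is used. The predictor $h_{f,r}$ need not belong to the class from which $f$ is chosen.

\begin{theorem}\label{thm:persp}
If $\ell$ is a convex function of the scores, then $\widetilde L_\ell$ is jointly convex in $(f(x),r(x,\cdot))\in\R^{n+2}$. If $\sF$ is complete, $\sR$ is regular and $\ell$ admits a $(\Gamma,s)$-bound, then for all $f\in\sF$, $r\in\sR$, every distribution and every $W\ge W_s$,
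\[
\sE_{\ldef}(h_{f,r},r)-\sE^*_{\ldef}(\sH_{\rm all},\sR_{\rm all})\le W\,\Gamma\!\left(\frac{\Delta_{\widetilde L_\ell}(f,r)}{W}\right).
\]
Here $\Delta_{\widetilde L_\ell}$ is relative to $\sF\times\sR$, and $W_s$ is evaluated at $h_{f,r}$.
\end{theorem}

\begin{corollary}\label{cor:linear}
Let $\sF$ and $\sR$ be complete, and write $\widetilde L=\widetilde L_{\ell_{\rm hinge}}$.
\begin{enumerate}
\item[(a)] The jointly convex loss $\widetilde L$ satisfies
$\sE_{\ldef}(h_{f,r},r)-\sE^*_{\ldef}(\sH_{\rm all},\sR_{\rm all})\le\Delta_{\widetilde L}(f,r)$.
\item[(b)] The loss $\widehat L(h,r,x,y)=\sfL(h(x),y)+\widetilde L(\bar r,r,x,y)$ is jointly convex in $(h(x),r(x,\cdot))$. If $\{h(x):h\in\sH\}=\sY$ for all $x$, then $\Delta_{\ldef}(h,r)\le\Delta_{\widehat L}(h,r)$.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:persp}. Part (b) keeps the original variables and decision rule. It stores $f$ in the mean score, which the decision rule ignores, at the price of fitting $h$ without regard to $r$. It shows that shift-invariance cannot be dropped from Theorem~\ref{thm:lower}.

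\section{Two-stage scenario}\label{sec:two}

Suppose now that $h$ is fitted first, and that $r$ is then trained with $L^h_{\ell,B}(r,x,y)=L_{\ell,B}(h,r,x,y)$.

\begin{theorem}\label{thm:two}
Under the assumptions of Theorem~\ref{thm:main}, for every $W\ge W_s$,
\[
\Delta_{\ldef}(h,r)\le\Delta_{\sfL}(h)+W\,\Gamma\big(\Delta_{L^h_{\ell,B}}(r)/W\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:two}. The case $B=\sum_jc_j$, $s=1$ contains the two-stage $(\sH,\sR)$-consistency bound of \citet{MMZ24}. For $B=\cmax$ and the three losses of Lemma~\ref{lem:three}, the constant is independent of $n$. For the logistic loss, the second term has the same form as the fixed-expert bound in \citet{Mon26a}.

\section{Special case of a single expert}\label{sec:one}

For $n=1$, a shift-invariant surrogate is a function of $h(x)$ and the scalar rejector $r(x)=r(x,0)-r(x,1)$. This is the parameterization of \citet{Cheng23}. The loss of Theorem~\ref{thm:exp} becomes
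\begin{equation}\label{eq:one}
\big(\sfL(h(x),y)+2/\eta\big)e^{r(x)}+\big(c_1(x,y)+2/\eta\big)e^{-r(x)} .
\end{equation}
It is the known exponential surrogate with one constant added to both costs. Theorems~\ref{thm:exp} and~\ref{thm:lower} give the following classification.

\begin{corollary}
Consider regression with abstention on $[-1,1]$, with loss $\sfL_p$ and a constant cost $c\in(0,1)$. A non-negative continuous surrogate that is convex in $(h(x),r(x))$ and has a non-decreasing excess error bound tending to $0$ at $0$ exists if and only if $p>1$. In that case the best rate is $\sqrt t$, and \eqref{eq:one} attains it.
\end{corollary}

\begin{thebibliography}{99}\small
\bibitem[Awasthi et~al.(2022)]{AMMZ22} P.~Awasthi, A.~Mao, M.~Mohri, and Y.~Zhong. Multi-class $H$-consistency bounds. \emph{NeurIPS}, 2022.
\bibitem[Cao et~al.(2025)]{Cao25} Y.~Cao, H.~Bao, L.~Feng, and B.~An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses. arXiv:2505.09432, 2025.
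\bibitem[Ceria and Soares(1999)]{CS99} S.~Ceria and J.~Soares. Convex programming for disjunctive convex optimization. \emph{Mathematical Programming}, 86, 1999.
\bibitem[Charusaie et~al.(2022)]{Char22} M.-A. Charusaie, H.~Mozannar, D.~Sontag, and S.~Samadi. Sample efficient learning of predictors that complement humans. \emph{ICML}, 2022.
\bibitem[Cheng et~al.(2023)]{Cheng23} X.~Cheng, Y.~Cao, H.~Wang, H.~Wei, B.~An, and L.~Feng. Regression with cost-based rejection. \emph{NeurIPS}, 2023.
\bibitem[Cortes et~al.(2016)]{CDM16} C.~Cortes, G.~DeSalvo, and M.~Mohri. Learning with rejection. \emph{ALT}, 2016.
\bibitem[Finocchiaro et~al.(2021)]{FFW21} J.~Finocchiaro, R.~Frongillo, and B.~Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
\bibitem[Frongillo and Waggoner(2021)]{FW21} R.~Frongillo and B.~Waggoner. Surrogate regret bounds for polyhedral losses. \emph{NeurIPS}, 2021.
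\bibitem[Lee et~al.(2004)]{LLW04} Y.~Lee, Y.~Lin, and G.~Wahba. Multicategory support vector machines. \emph{Journal of the American Statistical Association}, 99, 2004.
\bibitem[Li et~al.(2024)]{Li24} X.~Li, S.~Liu, C.~Sun, and H.~Wang. When no-rejection learning is consistent for regression with rejection. \emph{AISTATS}, 2024.
\bibitem[Mao et~al.(2024a)]{MMZ24} A.~Mao, M.~Mohri, and Y.~Zhong. Regression with multi-expert deferral. \emph{ICML}, 2024. arXiv:2403.19494.
\bibitem[Mao et~al.(2024b)]{MMZ24b} A.~Mao, M.~Mohri, and Y.~Zhong. A universal growth rate for learning with smooth surrogate losses. \emph{NeurIPS}, 2024.
\bibitem[Mao et~al.(2025)]{MMZ25} A.~Mao, M.~Mohri, and Y.~Zhong. Mastering multiple-expert routing: Realizable $H$-consistency and strong guarantees for learning to defer. \emph{ICML}, 2025.
\bibitem[Mohri and Zhong(2026)]{MZ26} M.~Mohri and Y.~Zhong. Linear-core surrogates: Smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
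\bibitem[Montreuil et~al.(2025)]{Mon25} Y.~Montreuil, A.~Carlier, L.~X. Ng, and W.~T. Ooi. Why ask one when you can ask $k$? Learning-to-defer to the top-$k$ experts. Preprint, 2025.
\bibitem[Montreuil et~al.(2026a)]{Mon26a} Y.~Montreuil, L.~Montreuil, A.~Carlier, L.~X. Ng, and W.~T. Ooi. Consistent learning-to-defer with expert-conditional advice. arXiv:2603.14324, 2026.
\bibitem[Montreuil et~al.(2026b)]{Mon26b} Y.~Montreuil, A.~Carlier, L.~X. Ng, and W.~T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.
\bibitem[Mozannar and Sontag(2020)]{MS20} H.~Mozannar and D.~Sontag. Consistent estimators for learning to defer to an expert. \emph{ICML}, 2020.
\bibitem[Ni et~al.(2019)]{Ni19} C.~Ni, N.~Charoenphakdee, J.~Honda, and M.~Sugiyama. On the calibration of multiclass classification with rejection. \emph{NeurIPS}, 2019.
\bibitem[Ramaswamy and Agarwal(2016)]{RA16} H.~G. Ramaswamy and S.~Agarwal. Convex calibration dimension for multiclass loss matrices. \emph{JMLR}, 17, 2016.
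\bibitem[Rockafellar(1970)]{Rock70} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\appendix

\section{Useful lemmas}

We write $\ee_j$ for the $j$th unit vector and $\one$ for the all-ones vector.

\begin{proof}[Proof of Lemma~\ref{lem:id}]
If $\rr(x)=0$, the terms before the bracket sum to $nB-\sum_jc_j+\sfL$. If $\rr(x)=k\ge1$, they sum to $nB-\sum_jc_j+c_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
Let $q_i=\max_jq_j=1$, $k=\rr(x)$ and $\delta=q_i-q_k$. We may assume $\delta>0$. Let $\pi$ be the softmax of the scores, $m=\pi_i+\pi_k\le1$ and $\theta=\pi_i/m\le\frac12$. By completeness, $\theta$ can be moved anywhere in $(0,1)$ with $m$ and the other $\pi_j$ fixed. The regret $R_\ell$ is at least the gain from any such move.

For $\ell_{\log}=-\log_2\pi_j$, put $\theta^*=q_i/(q_i+q_k)$. The supremum of the gain is $(q_i+q_k)\,\mathrm{kl}(\theta^*\|\theta)/\ln2$, where $\mathrm{kl}$ is the binary relative entropy. By Pinsker's inequality, this is at least
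\[
\frac{2(q_i+q_k)(\theta^*-\frac12)^2}{\ln2}=\frac{\delta^2}{2(q_i+q_k)\ln2}\ge\frac{\delta^2}{4\ln2}.
\]

For $\ell_{\exp}=1/\pi_j-1$, the terms involving $\theta$ are $m^{-1}[q_i/\theta+q_k/(1-\theta)]$. The bracket decreases on $(0,\frac12]$ and has infimum $(\sqrt{q_i}+\sqrt{q_k})^2$ on $(0,1)$. Hence
\[
R_\ell\ge2(q_i+q_k)-(\sqrt{q_i}+\sqrt{q_k})^2=(\sqrt{q_i}-\sqrt{q_k})^2\ge\delta^2/4 .
\]

For $\ell_{\rm hinge}$, let $\phi_j=(1+r_j-\bar r)_+$, so that $\sum_j\phi_j\ge n+1$ and $\phi_k\ge1$. Then
\[
\sum_jq_j\ell(r,x,j)=(\|q\|_1-q_i)\sum_j\phi_j+\sum_j(q_i-q_j)\phi_j\ge(n+1)(\|q\|_1-q_i)+\delta .
\]
The scores $(n+1)\ee_i$ give the value $(n+1)(\|q\|_1-q_i)$, so $R_\ell\ge\delta$.
\end{proof}

For the next lemma, fix $x$ and set
\[
a=\E_{y|x}[\sfL(h(x),y)],\quad a^*=\inf_{h'\in\sH}\E_{y|x}[\sfL(h'(x),y)],\quad b=\E_{y|x}[B],\quad\gamma_j=\E_{y|x}[c_j].
\]
Let $\gamma=\min_{j\ge1}\gamma_j$. For $z\ge0$, let $q(z)=(b,\,b+z-\gamma_1,\dots,b+z-\gamma_n)$. Since $b\ge\gamma_j$, we have $q_j(z)\ge z$ for $j\ge1$.

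\begin{lemma}\label{lem:key}
Let $\sR$ be regular. For all $h\in\sH$ and $r\in\sR$, there is a vector $q$ with $0\le q\le q(a)$ coordinatewise such that
\[
\Delta C_{\ldef}(h,r,x)=\max_jq_j-q_{\rr(x)}\qquad\text{and}\qquad R_\ell(q,r,x)\le\Delta C_{L_{\ell,B}}(h,r,x).
\]
\end{lemma}

\begin{proof}
By regularity, $C^*_{\ldef}(x)=\min\{a^*,\gamma\}$. Let $V(z,r)=\sum_jq_j(z)\ell(r,x,j)-(n-1)z$ and $V^*(z)=\inf_{r'\in\sR}V(z,r')$. The function $V$ is affine in $z$ with slope $w(r,x)\ge0$. Hence $V$ and $V^*$ are non-decreasing in $z$, and $C^*_{L_{\ell,B}}(x)=V^*(a^*)$. For every $z\in[a^*,a]$, it follows that
\begin{equation}\label{eq:mono}
\Delta C_{L_{\ell,B}}=V(a,r)-V^*(a^*)\ge V(z,r)-V^*(z)=R_\ell(q(z),r,x).
\end{equation}
Note also that $\max_jq_j(z)=b+z-\min\{z,\gamma\}$.

\emph{Case I: $\rr(x)=k\ge1$.} The deferral regret is $\gamma_k-\min\{a^*,\gamma\}$. Take $q=q(a^*)$ and use \eqref{eq:mono}.

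\emph{Case II: $\rr(x)=0$ and $a^*\ge\gamma$.} The deferral regret is $a-\gamma$. Take $q=q(a)$ and use \eqref{eq:mono}.

\emph{Case III: $\rr(x)=0$ and $a^*<\gamma$.} The deferral regret is $\delta=a-a^*$. Take $q=\delta\ee_1$, which is at most $q(a)$ because $q_1(a)\ge a$. Since $\ell(r,x,j)\ge1$ for all $j\ge1$, we have $w(r,x)\ge\ell(r,x,1)$. Therefore
\[
\Delta C_{L_{\ell,B}}\ge V(a,r)-V(a^*,r)=\delta\,w(r,x)\ge\delta\,\ell(r,x,1)\ge R_\ell(q,r,x).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:log}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N(x)=\|q(a)\|_1$ if $s=1$, and $N(x)=a+b$ if $s=\infty$. In both cases $N(x)\ge\|q(a)\|_s>0$ and $\E_x[N(x)]=W_s$. Since $\Gamma$ is concave and non-negative, $N\mapsto N\Gamma(t/N)$ is non-decreasing.

Take $q$ from Lemma~\ref{lem:key}. If $q\ne0$, apply \eqref{eq:hyp} to $q/\|q\|_s$ and use the homogeneity of $R_\ell$ in $q$:
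\[
\Delta C_{\ldef}\le\|q\|_s\,\Gamma\Big(\frac{R_\ell(q,r,x)}{\|q\|_s}\Big)\le N(x)\,\Gamma\Big(\frac{\Delta C_{L_{\ell,B}}}{N(x)}\Big).
\]
If $q=0$, the left side vanishes and the outer inequality still holds. Jensen's inequality for the probability measure with density $N(x)/W_s$ gives the theorem for $W=W_s$. Monotonicity extends it to $W\ge W_s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
The upper bounds follow from Theorem~\ref{thm:main} with $s=\infty$ and Lemma~\ref{lem:three}.

For the lower bounds, take a point mass at $(x,y)$ and $\sH=\{h\}$ with $\sfL(h(x),y)=\bar l$. Let $c_1=\epsilon$, $c_2=2\epsilon$ and $c_j=\bar c$ for $j\ge3$. For small $\epsilon$, the two largest entries of $q=q(\bar l)$ are $q_1$ and $q_2=q_1-\epsilon$. As $\epsilon\to0$, both tend to $K_0=\bar l+\bar c$ if $B=\cmax$, and to $K_0=\bar l+(n-2)\bar c$ if $B=\sum_jc_j$.

Replace $q_1$ and $q_2$ by their average, and choose scores whose softmax is proportional to the resulting vector. Their surrogate regret is
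\[
q_1\log_2\frac{2q_1}{q_1+q_2}+q_2\log_2\frac{2q_2}{q_1+q_2}=(1+o(1))\frac{\epsilon^2}{4K_0\ln2}.
\]
An arbitrarily small increase of $r(x,2)$ selects expert $2$, whose deferral regret is $\epsilon$. Hence $K\ge K_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

\begin{proof}
The bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:three}, and shift-invariance is inherited from $\ell_{\exp}$. By \eqref{eq:split}, it remains to show that $w\cdot(\sfL+2/\eta)$ is jointly convex.

Let $S=\sum_{j=1}^n\sum_{k\ne j}e^{r_k-r_j}$, so that $w=S-(n-1)$. The function $\ln S$ is convex in the scores. Each unordered pair of experts contributes at least $2$ to $S$, so $S\ge n(n-1)\ge2(n-1)$. On the convex set $\{(\sigma,z):e^\sigma\ge2(n-1),\ 0<z\le1\}$, define
\[
\Psi(\sigma,z)=(e^\sigma-n+1)(2-\ln z).
\]
This function increases in $\sigma$ and decreases in $z$. Its Hessian has positive diagonal entries $e^\sigma(2-\ln z)$ and $(e^\sigma-n+1)/z^2$, and off-diagonal entry $-e^\sigma/z$. Its determinant is
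\[
\frac{e^\sigma}{z^2}\big[(2-\ln z)(e^\sigma-n+1)-e^\sigma\big]\ge\frac{e^\sigma}{z^2}\big[e^\sigma-2(n-1)\big]\ge0 .
\]
Thus $\Psi$ is convex. Now $w\cdot(\sfL+2/\eta)=\eta^{-1}\Psi(\ln S,e^{-\eta\sfL})$, where the first argument is convex and the second is concave. The composition is therefore convex.

Finally, let $p>1$. The function $z\mapsto e^{-\eta|z|^p}$ is $C^1$. For $z\ne0$, its second derivative has the sign of $\eta p|z|^p-(p-1)$. This is non-positive on $[-2\rho,2\rho]$ for the stated $\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose distinct labels $y_2,\dots,y_n\in(-1,-\frac12)$, and set
\[
c_1=c,\qquad c_j(y)=c+\tfrac c2\,(1_{y=y_j}-\theta)\quad(j\ge2).
\]
The small constant $\theta>0$ is fixed below, independently of the surrogate.

Fix an input $x$. We only use distributions concentrated on $x$, whose label distribution $Q$ lives on a finite set $T$. Call $Q$ \emph{positive} if it charges every point of $T$. Put $u=h(x)$ and $v_j=r(x,0)-r(x,j)$. By shift-invariance, $L=\Phi_y(u,v)$ for continuous convex functions $\Phi_y\ge0$ on $[-1,1]\times\R^n$. Let $\Phi_Q=\sum_yQ(y)\Phi_y$, and define the \emph{gaps}
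\[
d_j(Q)=\E_Q[c_j]-\min_{u}\E_Q[\sfL(u,y)].
\]
Vectors in $\R^n$ are given a zeroth coordinate equal to $0$. The selected action then minimizes $v_j$ over $j\in\{0,\dots,n\}$, and the optimal actions are those minimizing $d_j(Q)$.

\subsection{Ties between actions force ties between scores}

\begin{lemma}\label{lem:tie}
Let $D$ be an open neighborhood of $0$ in $\R^n$. Let $(Q_d)_{d\in D}$ be a continuous family of positive distributions on $T$ such that $Q_d$ has gap vector $d$.
\begin{enumerate}
\item[(i)] Suppose that $(u,v)$ minimizes $\Phi_Q$ and that $v_k=\min_{0\le j\le n}v_j$. Then action $k$ is optimal for $Q$. If $k=0$, then $u$ also minimizes $\E_Q[\sfL(\cdot,y)]$.
\item[(ii)] For $d\in D$ with $d\ge0$, the function $\Phi_{Q_d}$ has a minimizer $(u,v)$ such that $u$ minimizes $\E_{Q_d}[\sfL(\cdot,y)]$, $v\ge0$, and $v_j=0$ whenever $d_j=0$. If $d\ne0$, then $\Phi_{Q_d}(u,v)<\Phi_{Q_d}(u,0)$.
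\end{enumerate}
\end{lemma}

\begin{proof}
(i) Raise the score of action $k$ by $\tau>0$, so that $k$ is selected. As $\tau\to0$, the surrogate regret tends to $0$ by continuity, while the deferral regret does not depend on $\tau$. By the consistency bound, the deferral regret is $0$.

(ii) We first show that $\Phi=\sum_{y\in T}\Phi_y$ has compact sublevel sets. Otherwise, there is a vector $\xi\ne0$ such that $\Phi$ is non-increasing along every half-line with direction $(0,\xi)$ \citep[Section~8]{Rock70}. Each $\Phi_y\le\Phi$ is convex and bounded above on these half-lines, hence also non-increasing on them. Choose $k$ with $\xi_k>\min_{0\le j\le n}\xi_j$, and choose $d\in D$ for which $k$ is the only optimal action. Moving a near-minimizer of $\Phi_{Q_d}$ far along $(0,\xi)$ gives a near-minimizer that does not select $k$. This contradicts the consistency bound.

We have $(\min_yQ(y))\Phi\le\Phi_Q\le\Phi$. Hence, as $Q$ ranges over a compact set of positive distributions, the sets $\argmin\Phi_Q$ are non-empty and lie in one compact convex set $Z\subset[-1,1]\times\R^n$. They are convex, and by continuity $Q\mapsto\argmin\Phi_Q$ has a closed graph.

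Now fix $d\ge0$. For small $\epsilon>0$, let $\Xi=\{\xi\in[-\epsilon,\epsilon]^n:\xi_j=0\text{ whenever }d_j>0\}$. Consider the correspondence from $\Xi\times Z$ to itself given by
\[
(\xi,(u,v))\longmapsto\Big(\argmin_{\xi'\in\Xi}\langle\xi',v\rangle\Big)\times\argmin\Phi_{Q_{d+\xi}} .
\]
It has a closed graph and non-empty convex values, so it has a fixed point by Kakutani's theorem. At this point $(u,v)$ minimizes $\Phi_{Q_{d+\xi}}$, and $\xi_j=-\epsilon\sign v_j$ whenever $d_j=0$ and $v_j\ne0$.

If the smallest coordinate $v_k$ were negative, we would have $d_k+\xi_k>0$. Action $k$ would then be worse than action $0$, contradicting (i). So $v\ge0$, and (i) with $k=0$ gives $d+\xi\ge0$. This rules out $v_j>0$ when $d_j=0$.

Let $\epsilon\to0$ and take a limit point in $Z$. It minimizes $\Phi_{Q_d}$, and its component $v$ has the stated properties. Its component $u$ is optimal by (i). Finally, if $d\ne0$, some action is not optimal, so $(u,0)$ is not a minimizer, again by (i).
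\end{proof}

\subsection{The case $p>1$}

Let $T=\{-1,0,1,y_2,\dots,y_n\}$. Regard $\sfL_u=\sfL(u,\cdot)$ and its derivatives in $u$ as vectors in $\R^T$. The $n+2$ vectors
\begin{equation}\label{eq:basis}
\one,\quad\sfL'_u,\quad c_1-\sfL_u,\ \dots,\ c_n-\sfL_u
\end{equation}
form a basis when $u=0$. Indeed, their span contains the indicators of the $y_j$. It also contains $\one$, $\sfL_0$ and $\sfL_0'$, which restrict to the independent vectors $(1,1,1)$, $(1,0,1)$ and $(p,0,-p)$ on $\{-1,0,1\}$. By continuity, \eqref{eq:basis} is a basis for all $u$ near $0$.

Let $Q_{u,d}$ be the signed measure on $T$ under which these vectors have integrals $1,0,d_1,\dots,d_n$. It depends continuously on $(\theta,u,d)$. At $(\theta,u,d)=0$, it gives the labels $-1,0,1$ the masses $c/2,\,1-c,\,c/2$. Moreover $Q_{u,0}(y_j)=\theta$. We can therefore fix $\theta>0$, an interval $U=(0,u_0)\subset(0,1)$, a neighborhood $D$ of $0$, and $\nu>0$ such that all masses of $Q_{u,d}$ are at least $\nu$ for $(u,d)\in U\times D$.

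By strict convexity, $u$ is the unique optimal prediction for $Q_{u,d}$, so the gap vector of $Q_{u,d}$ is $d$. Thus Lemma~\ref{lem:tie} applies for each $u\in U$. Write $P_u=Q_{u,0}$. Since $U$ contains no label, $\sfL_u$ is smooth on $U$ and $\sfL''_u>0$.

\paragraph{Step 1: subgradients at ties.}
By Lemma~\ref{lem:tie}(ii), the interior point $(u,0)$ minimizes $\Phi_{P_u}$. By the sum rule for subdifferentials, there are subgradients $(F(u,y),G(u,y))\in\R\times\R^n$ of $\Phi_y$ at $(u,0)$ whose mean under $P_u$ is zero. Expand each $G_j$ in the basis \eqref{eq:basis}. The coefficient of $\one$ is its mean under $P_u$, so
\[
G_j(u,\cdot)=\zeta_j(u)\,\sfL'_u+\sum_{k=1}^nA_{jk}(u)(c_k-\sfL_u),\qquad\E_{Q_{u,d}}[G(u,y)]=A(u)d .
\]
Put $\kappa(u)=A(u)\one$. For $d=\epsilon\one$, Lemma~\ref{lem:tie}(ii) and the subgradient inequality give a vector $v$ with
\[
0>\Phi_{Q_{u,d}}(u,v)-\Phi_{Q_{u,d}}(u,0)\ge\epsilon\langle v,\kappa(u)\rangle .
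\]
Hence $\kappa(u)\ne0$ for every $u\in U$.

Each $F(\cdot,y)$ is non-decreasing, being a subgradient of the convex function $\Phi_y(\cdot,0)$. By Lebesgue's theorem, all these functions are differentiable at each point of a set $U_0\subseteq U$ of full measure.

\paragraph{Step 2: the subgradients move at a linear rate.}
We claim that there are $u\in U_0$, an index $j$, a sign $\sigma\in\{\pm1\}$ and $\mu>0$ such that
\begin{equation}\label{eq:move}
\max_{y\in T}\big[G_j(u+\sigma\delta,y)-G_j(u,y)\big]\ge\mu\delta\qquad\text{for almost every small }\delta>0 .
\end{equation}
For fixed $u$ and $j$, and for $\delta$ of either sign, put $u'=u+\delta$ and $H_\delta=G_j(u',\cdot)-G_j(u,\cdot)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
c_k-\sfL_u=(c_k-\sfL_{u'})+\delta\sfL'_{u'}+O(\delta^2),\qquad\sfL'_u=\sfL'_{u'}-\delta\sfL''_u+O(\delta^2).
\end{equation}
The vectors $G_j(u',\cdot)$, $c_k-\sfL_{u'}$ and $\sfL'_{u'}$ all have mean zero under $P_{u'}$. Therefore
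\begin{equation}\label{eq:mean}
\E_{P_{u'}}[H_\delta]=\delta\,\zeta_j(u)\,\E_{P_u}[\sfL''_u]+o(\delta).
\end{equation}
If $\zeta_j(u)\ne0$ for some $u\in U_0$ and some $j$, then \eqref{eq:move} follows with $\sigma=\sign\zeta_j(u)$.

Otherwise $\zeta=0$ on $U_0$. Choose $u\in U_0$ and $j$ with $\kappa_j(u)\ne0$, and let $\delta>0$ be such that $u'\in U_0$. By \eqref{eq:taylor}, the coefficient of $\sfL'_{u'}$ in $H_\delta$, in the basis \eqref{eq:basis} at $u'$, is $-\kappa_j(u)\delta+O(\delta^2)$. The coordinate functionals of this basis are uniformly bounded for $u'$ near $u$. Hence $\|H_\delta\|_\infty\ge\mu'\delta$ for some $\mu'>0$ and all small such $\delta$. By \eqref{eq:mean},
\[
2\max_y\,(H_\delta(y))_+\ge\E_{P_{u'}}\big[|H_\delta|+H_\delta\big]\ge\nu\mu'\delta-o(\delta).
\]
This proves \eqref{eq:move} with $\sigma=1$.

\paragraph{Step 3: quadratic growth.}
Fix $u,j,\sigma,\mu$ as in \eqref{eq:move}. Since $u\in U_0$, there is $K>0$ such that $|F(u',y)-F(u,y)|\le K|u'-u|$ for all $y\in T$ and all $u'$ near $u$. The subgradient inequalities at $(u',0)$ and then at $(u,0)$ give
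\begin{align*}
\Phi_y(u,t\ee_j)&\ge\Phi_y(u',0)+F(u',y)(u-u')+tG_j(u',y)\\
&\ge\Phi_y(u,0)+tG_j(u',y)-K(u'-u)^2 .
\end{align*}
Let $Q=Q_{u,\epsilon\ee_j}$ and $\varphi(t)=\Phi_Q(u,t\ee_j)-\Phi_Q(u,0)$. Given $t>0$, put $\delta=\mu t/(2K)$. Use the inequality above with $u'=u+\sigma\delta$ for a label attaining the maximum in \eqref{eq:move}, and with $u'=u$ for the other labels. Averaging under $Q$ yields
\[
\varphi(t)\ge-|A_{jj}(u)|\,\epsilon t+\frac{\nu\mu^2}{4K}\,t^2 .
\]
This holds for almost every $t$ in an interval $[0,t_0]$ that does not depend on $\epsilon$. By continuity it holds on the whole interval. For small $\epsilon$ we have $\varphi(t_0)>0=\varphi(0)$, so $\varphi>0$ on $[t_0,\infty)$ by convexity. Consequently $\inf_{t\ge0}\varphi(t)\ge-C\epsilon^2$, with $C>0$ independent of $\epsilon$.

By Lemma~\ref{lem:tie}(ii), $\Phi_Q$ attains its global minimum on the half-line $\{(u,t\ee_j):t\ge0\}$. So the surrogate regret of $(u,0)$ is at most $C\epsilon^2$. For small $\tau>0$, the point $(u,-\tau\ee_j)$ has surrogate regret at most $2C\epsilon^2$. It selects expert $j$, whose deferral regret is $\epsilon$. Thus $\overline\Gamma(2C\epsilon^2)\ge\epsilon$ for all small $\epsilon$, and $\liminf_{t\downarrow0}\overline\Gamma(t)/\sqrt t\ge(2C)^{-1/2}$.

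\subsection{The case $p=1$}

We derive a contradiction. Let $\omega=c/2$ and $T=\{-1,-\omega,\omega,1,y_2,\dots,y_n\}$. The functions
\[
1,\quad\sign y,\quad c_1-|y|,\ \dots,\ c_n-|y|
\]
are linearly independent on $T$. Indeed, their span contains the indicators of the $y_j$, and $1,\sign y,|y|$ are independent on $\{\pm\omega,\pm1\}$.

Since $\omega<c<1$, some symmetric distribution charging all four points $\pm\omega,\pm1$ has $\E|y|=c$. For small $\theta$, put mass $\theta$ on each $y_j$ and adjust these four masses slightly. This gives a positive distribution $P$ on $T$ with $\E_P[\sign y]=0$ and $\E_P[c_j-|y|]=0$ for all $j$. By independence, $P$ extends to an affine family $P_{m,\xi}$ of distributions, positive for small $(m,\xi)\in\R\times\R^n$, with
\[
P_{0,0}=P,\qquad\E_{P_{m,\xi}}[\sign y]=m,\qquad\E_{P_{m,\xi}}[c_j-|y|]=\xi_j .
\]

For $|u|\le\omega$, we have $\E|u-y|=\E|y|-um$. For small $(m,\xi)$, the masses at $\pm\omega$ exceed $|m|$, so all optimal predictions lie in $[-\omega,\omega]$. Hence the gap vector of $P_{m,\xi}$ is $\xi+\omega|m|\one$. For $m\ne0$, the only optimal prediction is $\omega\sign m$. For each small $m$, Lemma~\ref{lem:tie} therefore applies to the family
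\[
Q_{m,d}=P_{m,\,d-\omega|m|\one}.
\]

Apply Lemma~\ref{lem:tie}(ii) with $d=0$, and let $m\to0$ from each side. Both $(\omega,0)$ and $(-\omega,0)$ then minimize $\Phi_P$. So $\Phi_P$ is constant on the segment $J$ joining them, and every $\Phi_y$ with $y\in T$ is affine on $J$. Choose subgradients $(F(y),G(y))$ of $\Phi_y$ at the midpoint $(0,0)$ with mean zero under $P$. The corresponding affine minorant of $\Phi_y$ agrees with $\Phi_y$ at the midpoint, hence on all of $J$. These vectors are thus subgradients at every point of $J$. Since the family is affine and $\E_P[G]=0$, there are a matrix $A$ and a vector $\zeta$ with
\[
\E_{P_{m,\xi}}[G]=A\xi+m\zeta .
\]

Let $m\ne0$ and $d=\epsilon\ee_j$. By Lemma~\ref{lem:tie}(ii), some point $(\omega\sign m,t\ee_j)$ with $t>0$ is strictly better than $(\omega\sign m,0)$ for $Q_{m,d}$. The subgradient inequality gives
\[
\epsilon A_{jj}-\omega|m|(A\one)_j+m\zeta_j<0 .
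\]
Adding the inequalities for $m$ and $-m$ and letting $\epsilon\to0$ shows that $(A\one)_j\ge0$. This holds for every $j$.

Now let $m=0$ and $d=\epsilon\one$. By Lemma~\ref{lem:tie}(ii), some point $(u,v)$ with $|u|\le\omega$ and $v\ge0$ is strictly better than $(u,0)\in J$. The subgradient inequality gives $\langle v,A\one\rangle<0$. This contradicts $v\ge0$ and $A\one\ge0$, and completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:persp} and Corollary~\ref{cor:linear}}\label{app:persp}

\begin{proof}[Proof of Theorem~\ref{thm:persp}]
Fix $y$. For $|g|\le\lambda$, let $\sfL^*(g)=\max_{|u|\le\rho}\{gu-\sfL(u,y)\}$. Since $\sfL\ge0$, we have $\sfL^*(g)\le\lambda\rho$.

Extend $\sfL(\cdot,y)$ to $\R$ with slope $-\lambda$ to the left of $\sY$ and slope $\lambda$ to its right. The extension is convex. Its conjugate is $\sfL^*$ on $[-\lambda,\lambda]$ and $+\infty$ elsewhere. Hence, for all $u\in\R$,
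\[
\sfL(\clip u,y)+\lambda(|u|-\rho)_+=\max_{|g|\le\lambda}\{gu-\sfL^*(g)\}.
\]
If $w=w(r,x)>0$, set $u=f(x)/w$, multiply by $w$ and add $\lambda\rho w$:
\[
w\big(\sfL(h_{f,r}(x),y)+\lambda\rho\big)+\lambda(|f(x)|-\rho w)_+=\max_{|g|\le\lambda}\big\{gf(x)+(\lambda\rho-\sfL^*(g))\,w\big\}.
\]
If $w=0$, both sides equal $\lambda|f(x)|$. The function $w$ is convex in the scores and its coefficient on the right is non-negative. The right side is thus a maximum of convex functions. By \eqref{eq:split} with $M=\lambda\rho$, the loss $\widetilde L_\ell$ is jointly convex.

For the bound, note that $\widetilde L_\ell(f,r,x,y)\ge L_{\ell,B}(h_{f,r},r,x,y)$. Conversely, given $x$, $r'\in\sR$ and $u\in\sY$, completeness provides $f'\in\sF$ with $f'(x)=u\,w(r',x)$. The penalty in \eqref{eq:persp} then vanishes, and $w(r',x)\sfL(h_{f',r'}(x),y)=w(r',x)\sfL(u,y)$ for all $y$. So the best conditional error of $\widetilde L_\ell$ over $\sF\times\sR$ equals that of $L_{\ell,B}$ over $\sH_{\rm all}\times\sR$. Consequently
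\[
\Delta_{L_{\ell,B}}(h_{f,r},r)\le\Delta_{\widetilde L_\ell}(f,r).
\]
Now apply Theorem~\ref{thm:main} to $(\sH_{\rm all},\sR)$. Since $\sR$ is regular, $C^*_{\ldef}(x)$ is the Bayes conditional error, so $\Delta_{\ldef}(h_{f,r},r)$ is the excess error in the statement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Part (a) follows from Theorem~\ref{thm:persp} and Lemma~\ref{lem:three}.

In (b), convexity holds because $\bar r$ is linear in the scores. The loss $\widetilde L(f,r,x,y)$ depends on $r$ only through $r-\bar r$. By completeness, $\bar r$ and $r-\bar r$ can be chosen independently at $x$. Imposing $f=\bar r$ therefore leaves the best conditional error of $\widetilde L$ unchanged. In the notation of Lemma~\ref{lem:key},
\[
\Delta C_{\widehat L}(h,r,x)=(a-a^*)+\Delta C_{\widetilde L}(\bar r,r,x).
\]
By the assumption on $\sH$, $a^*$ is the least conditional regression loss over all of $\sY$. Hence $C^*_{\ldef}(x)$ is the Bayes conditional error, and
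\[
C_{\ldef}(h,r,x)\le(a-a^*)+C_{\ldef}(h_{\bar r,r},r,x).
\]
Subtract $C^*_{\ldef}(x)$, apply (a) to the distribution conditioned on $x$, and take the expectation over $x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
In the notation of Lemma~\ref{lem:key},
\[
\Delta C_{\ldef}(h,r,x)=\big[C_{\ldef}(h,r,x)-\min\{a,\gamma\}\big]+\big[\min\{a,\gamma\}-\min\{a^*,\gamma\}\big].
\]
The first bracket is the conditional regret relative to $\{h\}\times\sR$. By Theorem~\ref{thm:main} for these classes, its expectation is at most $W\Gamma(\Delta_{L^h_{\ell,B}}(r)/W)$. The second bracket is at most $a-a^*$, whose expectation is $\Delta_{\sfL}(h)$.
\end{proof}

\end{document}
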